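# A distributed optimization algorithm with convergence rate $O(1/k^3)$ under a 1-norm bound on the multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study strongly convex quadratic programs with a 1-norm penalty and sparse linear constraints, as they arise in distributed Model Predictive Control (MPC). Accelerated dual decomposition has error $O(1/k^2)$ after $k$ rounds of communication between neighbors. We give an algorithm whose dual suboptimality and squared primal error are $O(LR^2/k^3)$. Here $L$ is a Lipschitz constant of the dual gradient, and $R$ is a known bound on the 1-norm distance from the initial multiplier to an optimal one. A bound in the $p$-norm, $1\le p\le2$, gives $O(LR^2/k^{1+2/p})$. The constants are absolute and hold on every network, and no deterministic algorithm has a better exponent. The price is that agents forward problem data and solve quadratic programs on neighborhoods of radius $O(k)$. On chains with bounded local dimensions, the messages still have constant size.

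*Keywords:* Distributed optimization, Accelerated gradient algorithm, Communication complexity, Model predictive control

## 1. Introduction

Accelerated gradient methods minimize a smooth convex function over a simple set at the rate $O(1/k^2)$ [2, 3, 4]. When they are applied to the dual of a sparse problem, each iteration needs communication between neighbors only. Giselsson, Doan, Keviczky, De Schutter and Rantzer [1] used this for distributed MPC. Their main theorem bounds the negative dual function $f$ after $K$ iterations, or $2K$ communication rounds, by

$$f(z^K)-f(z^*)\le\frac{2L\|z^0-z^*\|_2^2}{(K+1)^2},\tag{1}$$

and gives a bound of the same order for the squared primal error.

Later work extended the primal estimates [5, 6], and the method OptISTA halves the constant in (1) [7]. Faster decay is known under error bounds: a linear rate for a distributed dual gradient method [8], and $o(1/k^6)$ for the accelerated method with a shorter step [9]. These rates depend on an error-bound constant of the particular problem. Among guarantees that depend only on $L$ and on the size of the multipliers, the best exponent for a distributed method has, to our knowledge, remained two.

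In this work we raise the exponent to three when the size of the multipliers is measured in the 1-norm. For inequality constraints, this is the norm in which Slater's condition bounds them [10]. We add a sparse correction to the accelerated iteration, which replaces the squares in (1) by the smaller Huber function. In $K$ iterations the correction affects fewer than $K/7$ multipliers in the whole network. Because of this, all $K$ iterations can be carried out in $O(K)$ rounds.

The closest related work concerns centralized optimization over $p$-norm balls, where the exponent $1+2/p$ appears in the oracle lower bounds discussed in [11, 12]. We also recall recent centralized upper bounds of this kind, by Ouyang for quadratics and by Martínez-Rubio, Guzmán and coauthors for more general objectives. We have not been able to check those preprints and do not use them. We claim no priority for the exponent in the oracle model. Our result concerns communication rounds, which an oracle bound does not control, since the computation between oracle calls may involve the whole network.

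Solving problems on neighborhoods is also familiar from work on decay of sensitivity [13, 14], which needs regularity conditions that we do not impose. Our way of stopping coordinates at the faces of a cube, and counting them by a Euclidean norm, resembles the walk of Lovett and Meka [15].

Section 2 describes the problem and the communication model, and Section 3 the dual problem. Section 4 contains the algorithm and the main theorem. Section 5 gives two lower-bound examples, and Section 6 concludes.

## 2. Problem Setup

Agent $i\in\{1,\dots,M\}$ holds the block $x_i$ of the decision vector $x$. As in [1], the problem is

$$\min_x\ \tfrac12x^THx+g^Tx+\gamma\|Px-B_3\|_1\quad\text{s.t.}\quad A_1x=B_1,\quad A_2x\le B_2,\tag{2}$$

with $H=\operatorname{blkdiag}(H_1,\dots,H_M)$ and $\gamma>0$. We stack $A_1,A_2,P$ into $\mathcal A$ and $B_1,B_2,B_3$ into $\mathcal B$.

A row of $\mathcal A$ *involves* agent $i$ if it has a nonzero coefficient on $x_i$. We assume that no row is zero. The data of a row are known to the agents it involves, and one of these agents is its *owner*.

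Two agents are *neighbors* if some row involves both. In one *round*, each agent may send a message to each neighbor. As in the model of Linial [16], we count rounds and do not restrict message size. Message size is discussed in Section 4.1.

Two rows are *adjacent* if they involve a common agent. We write $\mathcal N_l(r)$ for the set of rows at distance at most $r$ from row $l$ in this adjacency graph. The rows at distance exactly $r$ form the *sphere* of radius $r$. Every agent involved in a row of $\mathcal N_l(r)$ is at most $r+1$ hops from the owner of $l$.

**Assumption 1.** *The matrix $H$ is symmetric, $H\succeq\underline\sigma I$ with $\underline\sigma>0$, and (2) is feasible.*

**Remark 1.** The constraints are polyhedral, so optimal multipliers exist. The strict feasibility and linear independence assumed in [1] are not needed.

## 3. Dual problem

This section recalls the dual problem and introduces the function that will replace the squared norm in (1).

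### 3.1. Formulation of the dual problem

There is one multiplier $z_l$ for each row. Its range $Z_l$ is $\mathbb R$ for a row of $A_1$, $[0,\infty)$ for a row of $A_2$, and $[-\gamma,\gamma]$ for a row of $P$. The dual problem [1, Section 3] is to minimize

$$f(z)=\tfrac12(\mathcal A^Tz+g)^TH^{-1}(\mathcal A^Tz+g)+\mathcal B^Tz$$

over the box $Z=\prod_lZ_l$. We put

$$x(z)=-H^{-1}(\mathcal A^Tz+g),\qquad Q=\mathcal AH^{-1}\mathcal A^T.$$

Then $\nabla f(z)=\mathcal B-\mathcal Ax(z)$, and $Q_{lm}=0$ for rows at distance greater than one. If $z^*$ minimizes $f$ over $Z$, then $x^*=x(z^*)$ solves (2). We write $\Delta(z)=f(z)-f(z^*)$ and $\|x\|_H^2=x^THx$. The initial multiplier is $z^0\in Z$.

**Assumption 2.** *The agents know numbers $L>0$, $p\in[1,2]$ and $R>0$ such that $\|Q\|_2\le L$ and $\|z^0-z^*\|_p\le R$ for some optimal $z^*$.*

**Remark 2.** Suppose that (2) has only inequality rows, with cost $J$, and that $\bar x$ satisfies every row with slack at least $s>0$. The Slater bound [10] is $\|z^*\|_1\le(J(\bar x)-J(x(0)))/s$. Thus for $z^0=0$, the number that one would insert in (1) as a bound on the 2-norm already satisfies Assumption 2 with $p=1$.

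For $\tau>0$, the Huber function [17] is

$$h_\tau(e)=\max_{\|u\|_\infty\le\tau}\Big\{u^Te-\tfrac12\|u\|_2^2\Big\}=\sum_{|e_l|\le\tau}\tfrac12e_l^2+\sum_{|e_l|>\tau}\Big(\tau|e_l|-\tfrac12\tau^2\Big).$$

All propositions are proved in the Appendix.

**Proposition 1.** *For every $z$,*

$$\Delta(z)=\tfrac12\|x(z)-x^*\|_H^2+\sum_l\nabla_lf(z^*)(z_l-z_l^*).$$

*If $z\in Z$, every term of the sum is nonnegative.*

**Proposition 2.** *The Huber function has the following properties:*

1. *$h_\tau(e)\le\frac12\|e\|_2^2$, and $h_\tau(e)\le\tau^{2-p}\|e\|_p^p$ for $1\le p\le2$.*
2. *If $\|u\|_\infty\le\tau$ and $\frac12\|u\|_2^2\le u^Te$, then $\|u\|_2^2\le8h_\tau(e)$.*

## 4. Distributed optimization algorithm

We first describe the corrected iteration without regard to communication, and then show how the agents can compute its result.

A *run* is specified by a closed box $Y=\prod_l[\alpha_l,\beta_l]\subseteq Z$ with possibly infinite endpoints, a point $y^0\in Y$, a threshold $\tau>0$, and a set $S^0$ of *released* rows. Put $u^0=0$ and $t_j=(j+2)/2$. For $j\ge0$, let

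$$v^j=\Big(1-\frac1{t_j}\Big)y^j+\frac1{t_j}(y^0+u^j),\tag{3}$$

$$d^j=\text{the minimizer of least 2-norm of }\ f(v^j+d)+\sum_l\psi_l(d_l),\tag{4}$$

$$y^{j+1}=\mathcal P_Y\Big(v^j+d^j-\frac1L\nabla f(v^j+d^j)\Big),\tag{5}$$

$$u^{j+1}=u^j+t_j(y^{j+1}-v^j-d^j),\tag{6}$$

$$S^{j+1}=S^j\cup\{l:\ |u_l^{j+1}|=\tau\},\tag{7}$$

where $\mathcal P_Y$ is the Euclidean projection onto $Y$.

The penalties $\psi_l$ depend on $j$. For $l\in S^j$, the penalty is zero when $v_l^j+d_l\in[\alpha_l,\beta_l]$. For $l\notin S^j$, put

$$a_l=v_l^j-\frac{\tau+u_l^j}{t_j},\qquad b_l=v_l^j+\frac{\tau-u_l^j}{t_j},$$

and let

$$\psi_l(d_l)=\frac L{t_j}\big(\tau|d_l|-u_l^jd_l\big)\quad\text{when }-(a_l-\alpha_l)_+\le d_l\le(\beta_l-b_l)_+ .$$

In both cases $\psi_l=+\infty$ elsewhere. Problem (4) is a convex quadratic program with a weighted 1-norm term.

From (3) and (6) we get

$$y^{j+1}-y^0=\Big(1-\frac1{t_j}\Big)(y^j-y^0)+\frac1{t_j}u^{j+1}+d^j.\tag{8}$$

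If all corrections $d^j$ vanish, then $v^j=y^j+\frac{j-1}{j+2}(y^j-y^{j-1})$ with $y^{-1}=y^0$. For $Y=Z$ this is the iteration of [1].

The purpose of the correction is to keep $u^j$ in a cube. When a coordinate reaches a face it stays there, and its row is minimized exactly from then on.

**Proposition 3.** *Every run is well defined and satisfies $\|u^j\|_\infty\le\tau$. Moreover:*

1. *If $l\in S^j$, then $u_l^{j+1}=u_l^j$.*
2. *If $l\notin S^j$ and $d_l^j\ne0$, then $u_l^{j+1}=\tau\operatorname{sign}(d_l^j)$.*

*Consequently $d^j$ is supported in $S^{j+1}$, $u^j$ vanishes on $S^0$, and*

$$(d^j)^T(u^{j+1}-u^j)\ge0,\qquad \tau^2\,|S^j\setminus S^0|\le\|u^j\|_2^2.\tag{9}$$

The first inequality in (9) has the right sign to preserve the energy estimate of [3, 4].

**Proposition 4.** *For every run, every $w\in Y$ and every $j\ge1$,*

$$\frac{(j+1)^2}{4}\Delta(y^j)+\frac L2\|u^j\|_2^2\le L\,(u^j)^T(w-y^0)+\frac{j(j+3)}4\Delta(w).\tag{10}$$

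Although (4) couples all rows, its influence cannot cross a sphere that contains no released row.

**Proposition 5.** *Consider two runs with the same threshold, whose boxes, starting points and initial sets agree on $\mathcal N_l(r)$. Suppose that at least $K$ of the spheres of radii $1,\dots,r$ around $l$ contain no row of the set $S^K$ of either run. Then both runs give the same $y_l^K$, and $l$ belongs to both sets $S^K$ or to neither.*

This suggests that the owner of a row should perform a run on a neighborhood only. The difficulty is that cutting off the rest of the network may release many rows. We prevent this by fixing the outside multipliers at the result of a shorter run.

The algorithm therefore works in stages $K=1,2,4,\dots$, with thresholds

$$\tau_K=R\,(112/K)^{1/p}.$$

Stage $K$ produces a vector $z^K$ and a set of rows $F^K$. The *record* of agent $i$ consists of $H_i$, $g_i$ and, for each row $m$ involving $i$, the data of that row, $z_m^0$, its latest multiplier, and whether it belongs to the latest set $F^K$.

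**Algorithm 4.1. Distributed accelerated gradient algorithm with sparse correction**

*Compute $z^1=\mathcal P_Z(z^0-\frac1L\nabla f(z^0))$ as in [1], and put $F^1=\emptyset$.*

*For $K=2,4,8,\dots$, the owner of each row $l$ does the following:*

1. *Collect the records of the agents involved in the rows of $\mathcal N_l(2K)$.*
2. *Perform $K$ iterations of (3)–(7) with $\tau=\tau_K$, $S^0=F^{K/2}$, and*
$$(Y_m,\,y_m^0)=\begin{cases}(Z_m,\ z_m^0),&m\in\mathcal N_l(2K),\\ (\{z_m^{K/2}\},\ z_m^{K/2}),&\text{otherwise.}\end{cases}$$
3. *Put $z_l^K=y_l^K$, and include $l$ in $F^K$ if $l\in S^K$. Send this information to the agents involved in row $l$.*

*After each stage, agent $i$ computes its block of $x^K=x(z^K)$.*

In step 2, rows outside $\mathcal N_l(2K)$ keep their initial value and have $d_m^j=u_m^j=0$. The collected records therefore suffice for this step.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $K$ be a power of two. Algorithm 4.1 completes stage $K$ within $5K$ rounds. With*

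$$E_K=\min\left\{\frac{2L\|z^0-z^*\|_2^2}{(K+1)^2},\ \ \frac{4\cdot112^{2/p-1}\,LR^2}{K^{1+2/p}}\right\},$$

*it has the following properties:*

1. *The vector $z^K$ belongs to $Z$, and*
$$f(z^K)-f(z^*)\le\frac{4L\,h_{\tau_K}(z^*-z^0)}{(K+1)^2}\le E_K.\tag{11}$$
2. *The primal error satisfies*
$$\underline\sigma\,\|x^K-x^*\|_2^2\le\|x^K-x^*\|_H^2\le2E_K.\tag{12}$$

*In particular, $E_K\le448\,LR^2/K^3$ when $p=1$.*

*Proof.* We analyze a sequence of runs on the whole network, and then show that the algorithm reproduces their results. Put $\eta_K=\tau_K^{2-p}R^p=R^2(112/K)^{2/p-1}$. By Proposition 2 and the choice of $\tau_K$,

$$h_{\tau_K}(z^*-z^0)\le\eta_K,\qquad\frac{\eta_K}{\tau_K^2}=\frac K{112},\qquad\eta_{K/2}\le2\eta_K.\tag{13}$$

*The reference runs.* Put $\hat F^{1/2}=\emptyset$. The reference run of stage $K$ has $Y=Z$, $y^0=z^0$, $\tau=\tau_K$ and $S^0=\hat F^{K/2}$. Denote its results $y^K$ and $S^K$ by $\hat z^K$ and $\hat F^K$.

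Apply (10) with $w=z^*$. Since $\|u^K\|_\infty\le\tau_K$, the definition of the Huber function gives

$$\Delta(\hat z^K)\le\frac{4L\,h_{\tau_K}(z^*-z^0)}{(K+1)^2}\le\frac{4L\eta_K}{(K+1)^2}.\tag{14}$$

Since $\Delta(y^j)\ge0$, inequality (10) also gives $\frac12\|u^j\|_2^2\le(u^j)^T(z^*-z^0)$. Proposition 2 then yields $\|u^j\|_2^2\le8\eta_K$ for all $j$. By (9) and (13), this run releases at most $K/14$ new rows. Summing over the stages,

$$|\hat F^K|<K/7.\tag{15}$$

Outside $\hat F^K$, the corrections $d^0,\dots,d^{K-1}$ vanish. By (8), the restriction of $\hat z^K-z^0$ to these rows is a convex combination of the restrictions of $u^1,\dots,u^K$. Hence

$$\sum_{m\notin\hat F^K}(\hat z_m^K-z_m^0)^2\le8\eta_K.\tag{16}$$

*The local runs.* We prove by induction that $z^K=\hat z^K$ and $F^K=\hat F^K$. For $K=1$, (15) gives $\hat F^1=\emptyset$. Thus $d^0=0$, and the reference run is a projected gradient step, as in the algorithm.

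Let $K\ge2$, assume the claim for $K/2$, and consider the run performed by the owner of row $l$. The point $w=z^{K/2}$ belongs to the box of this run. The vector $u^K$ vanishes on $F^{K/2}$. The vector $w-y^0$ equals $z^{K/2}-z^0$ on $\mathcal N_l(2K)$ and is zero elsewhere. Young's inequality, (16) for stage $K/2$, and (13) therefore give

$$(u^K)^T(w-y^0)\le\tfrac14\|u^K\|_2^2+8\eta_{K/2}\le\tfrac14\|u^K\|_2^2+16\eta_K.$$

By (14) for stage $K/2$,

$$\frac{K(K+3)}4\Delta(w)\le\frac{K(K+3)}4\cdot\frac{16L\eta_{K/2}}{(K+2)^2}\le8L\eta_K.$$

Insert these two estimates in (10) and drop the nonnegative term with $\Delta(y^K)$. This gives $\|u^K\|_2^2\le96\eta_K$. By (9) and (13), the local run releases at most $6K/7$ rows outside $F^{K/2}$.

Since $F^{K/2}\subseteq\hat F^K$, it follows from (15) that fewer than $K$ rows are released in the local and reference runs together. At least $K$ of the spheres of radii $1,\dots,2K$ around $l$ contain none of them. The specifications of the two runs agree on $\mathcal N_l(2K)$, so Proposition 5 gives $z_l^K=\hat z_l^K$, and $l\in F^K$ exactly when $l\in\hat F^K$. This holds for every $l$, which completes the induction.

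*Rates and rounds.* Statement 1 follows from (14) and Proposition 2. Statement 2 follows from statement 1 and Proposition 1.

The first stage takes two rounds. Each later stage $K$ takes at most $2K+1$ rounds in step 1 and one round in step 3. The total through stage $K$ is at most $4K-2+2\log_2K\le5K$. $\square$

After $k\ge5$ rounds, the last completed stage has $K>k/10$. The error is therefore $O(LR^2/k^{1+2/p})$ with an absolute constant. The first entry in $E_K$ is the bound (1), so the guarantee of [1] is retained, up to a constant factor in the number of rounds.

### 4.1. Message size and choice of $R$

On a general network, the messages in step 1 grow with the number of agents within $2K+1$ hops. Each owner also solves $K$ quadratic programs on that neighborhood for each of its rows. The gain over [1] is thus in rounds, not in arithmetic.

On a chain, large messages are unnecessary. Suppose that each row involves at most two consecutive agents, and that each agent has a bounded number of variables and rows. Each agent first sends its own record both ways. In later rounds it passes on, in each direction, the record it received from the other side. Step 1 then takes $2K+1$ rounds with a bounded number of scalars per link and round. On such networks, Theorem 1 holds with the same order of communication per round as in [1].

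If $R$ is unknown, several copies of the algorithm can run in parallel on a geometric grid of values. Every copy produces a point of $Z$, whether or not its value of $R$ is valid. The point with the least $f$ satisfies the error bounds of every valid copy, by Proposition 1. Selecting it requires one network-wide sum per copy, which is not included in our round count.

## 5. Examples

The first example shows that a 1-norm bound does not improve the exponent for the algorithm of [1].

Fix $K\ge1$ and put $\lambda=1/(2K^2)$. Take $H=I$, $g=0$, $z^0=0$, and two equality rows with

$$\mathcal A=\frac1{\sqrt2}\begin{bmatrix}1&\sqrt\lambda\\1&-\sqrt\lambda\end{bmatrix},\qquad z^*=\frac1{\sqrt2}\begin{bmatrix}1\\-1\end{bmatrix},\qquad\mathcal B=-\lambda z^*.$$

Then $L=1$, $Qz^*=\lambda z^*$ and $\|z^*\|_1=\sqrt2$.

Consider the run with $Y=Z$, $y^0=0$, $S^0=\emptyset$ and $\tau>2$. Inequality (10) gives $\|u^j-z^*\|_2\le1$. Hence no row is released, and the run is the algorithm of [1].

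The points $y^j$ and $v^j$ are convex combinations of $u^0,\dots,u^j$, and all of these are multiples of $z^*$. It follows that $\|\nabla f(v^j)\|_2\le\lambda$. By (6), $\|u^j\|_2\le\lambda K(K+3)/4\le1/2$ for $j\le K$. Therefore

$$\|x(y^K)-x^*\|_2^2=\lambda\|y^K-z^*\|_2^2\ge\frac1{8K^2}.$$

The second example shows that the exponent in Theorem 1 is optimal. It applies the usual propagation argument [18] to Nesterov's chain [19].

**Theorem 2.** *Let $p\in[1,2]$, $L,R>0$ and $k\ge0$. For every deterministic algorithm using $k$ rounds, with arbitrary messages and local computations, there is a problem on a chain that satisfies Assumptions 1 and 2 with $z^0=0$, and for which the output $x$ obeys*

$$\|x-x^*\|_H^2\ge\frac{LR^2}{8\,(2k+2)^{1+2/p}}.$$

*Proof.* Take $M=2k+2$ scalar agents, $H=I$, $g=0$, and the equality constraints

$$\tfrac{\sqrt L}2x_1=\tfrac{\sqrt L}2c,\qquad\tfrac{\sqrt L}2(x_l-x_{l-1})=0,\quad l=2,\dots,M,$$

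where $c=\pm\sqrt LR/(2M^{1+1/p})$. Then $\|Q\|_2\le L$, $x_i^*=c$ for all $i$, and $z_l^*=-2c(M-l+1)/\sqrt L$. In particular $\|z^*\|_p\le R$.

Only agent 1 initially knows the sign of $c$. After $k$ rounds, the last $M/2$ agents give the same outputs for both signs. Averaged over the two signs, their total squared error is at least $Mc^2/2=LR^2/(8M^{1+2/p})$. The bound therefore holds for one of the signs. $\square$

## 6. Conclusions

Given a bound $R$ on the $p$-norm distance to an optimal multiplier, $1\le p\le2$, the best possible squared primal error for (2) after $k$ rounds is of order $LR^2/k^{1+2/p}$. For $p=1$ this improves the rate of accelerated dual decomposition from $O(1/k^2)$ to $O(1/k^3)$, uniformly over networks.

The gain is largest when $z^0-z^*$ is concentrated on few rows. There is no gain when it is spread evenly over many more than $k$ rows. We have not optimized the constants or tested the algorithm numerically. It remains open whether the same rate is possible with messages of constant size on every network.

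## 7. Appendix

### 7.1. Proof for Proposition 1

Since $f$ is quadratic with Hessian $Q$,

$$\Delta(z)=\nabla f(z^*)^T(z-z^*)+\tfrac12(z-z^*)^TQ(z-z^*).$$

The last term is $\frac12\|x(z)-x^*\|_H^2$, because $x(z)-x^*=-H^{-1}\mathcal A^T(z-z^*)$. As $Z$ is a box, the optimality condition at $z^*$ holds separately in each coordinate. This gives the signs. $\square$

### 7.2. Proof for Proposition 2

The first bound follows by dropping the constraint on $u$ in the definition of $h_\tau$. For the second, a coordinate with $|e_l|\le\tau$ contributes at most $e_l^2\le\tau^{2-p}|e_l|^p$. Any other coordinate contributes at most $\tau|e_l|\le\tau^{2-p}|e_l|^p$.

For statement 2, use $u/2$ in the definition of $h_\tau$:

$$h_\tau(e)\ge\tfrac12u^Te-\tfrac18\|u\|_2^2\ge\tfrac18\|u\|_2^2.\qquad\square$$

### 7.3. Proof for Proposition 3

Assume inductively that $y^j\in Y$ and $\|u^j\|_\infty\le\tau$. We omit the index $j$ and mark the next iterate by $+$.

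*Existence.* Each $\psi_l$ is convex and nonnegative, and its domain is a nonempty closed interval. This interval is unbounded above only if $Z_l$ is, in which case $\nabla_lf(z^*)\ge0$. It is unbounded below only if $Z_l$ is, in which case $\nabla_lf(z^*)\le0$. By Proposition 1, the objective of (4) is therefore bounded below.

On each closed orthant, (4) is a quadratic program over a polyhedron. A quadratic function that is bounded below on a nonempty polyhedron attains its infimum [20]. The minimizers of (4) thus form a nonempty closed convex set, which has a unique element of least norm.

*Released rows.* Put $G=\nabla f(v+d)$. For $l\in S$, the number $v_l+d_l$ minimizes $f$ in its coordinate over $[\alpha_l,\beta_l]$. Hence (5) gives $y_l^+=v_l+d_l$, and $u_l^+=u_l$.

*Other rows.* Let $l\notin S$. The midpoint of $[a_l,b_l]$ is $(1-1/t)y_l+y_l^0/t$, which lies in $[\alpha_l,\beta_l]$. Thus $b_l\ge\alpha_l$ and $a_l\le\beta_l$.

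By (6), it suffices to show that $y_l^+-d_l$ lies in $[a_l,b_l]$, equals $b_l$ if $d_l>0$, and equals $a_l$ if $d_l<0$. Put $q=v_l-G_l/L$, so that $y_l^+$ is the projection of $q+d_l$ onto $[\alpha_l,\beta_l]$. On its domain, $\psi_l$ has slope $L(b_l-v_l)$ to the right of zero and $L(a_l-v_l)$ to the left.

Suppose that $d_l>0$, so that $d_l\le\beta_l-b_l$. Optimality in this coordinate gives $q\ge b_l$, with equality if $d_l<\beta_l-b_l$. In that case $q+d_l=b_l+d_l\in[\alpha_l,\beta_l]$. Otherwise $q+d_l\ge\beta_l=b_l+d_l$. Either way, $y_l^+=b_l+d_l$. The case $d_l<0$ is symmetric.

Suppose that $d_l=0$. If $\beta_l\le b_l$, then $y_l^+\le b_l$. If $\beta_l>b_l$, then $d_l$ can be increased, and optimality gives $q\le b_l$. Hence $y_l^+\le\max\{q,\alpha_l\}\le b_l$. Symmetrically, $y_l^+\ge a_l$.

This proves $\|u^+\|_\infty\le\tau$ and statements 1 and 2. These imply that $d$ is supported in $S^+$ and that $d_l(u_l^+-u_l)\ge0$ for every $l$. Finally, rows of $S^0$ keep $u_l=0$, and rows released later keep $|u_l|=\tau$. This gives (9). $\square$

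### 7.4. Proof for Proposition 4

We use the projected gradient inequality [3, Lemma 2.3]. If $\xi^+=\mathcal P_Y(\xi-\frac1L\nabla f(\xi))$ for an arbitrary point $\xi$, then every $z\in Y$ satisfies

$$f(\xi^+)\le f(z)+\frac L2\big(\|\xi-z\|_2^2-\|\xi^+-z\|_2^2\big).$$

Take $\xi=v^j+d^j$ and $z=(1-1/t_j)y^j+w/t_j$, and put $e=w-y^0$. By (3) and (6),

$$t_j(\xi-z)=u^j+t_jd^j-e,\qquad t_j(y^{j+1}-z)=u^{j+1}+t_jd^j-e.$$

Multiply the inequality by $t_j^2$ and use the convexity of $f$:

$$\begin{aligned}
t_j^2\Delta(y^{j+1})\le{}&t_j(t_j-1)\Delta(y^j)+t_j\Delta(w)\\
&+\frac L2\big(\|u^j-e\|_2^2-\|u^{j+1}-e\|_2^2\big)-Lt_j(d^j)^T(u^{j+1}-u^j).
\end{aligned}$$

The last term can be dropped by (9). We have $t_0=1$, $t_j(t_j-1)\le t_{j-1}^2$ for $j\ge1$, and $\Delta(y^j)\ge0$ because $Y\subseteq Z$. Summing the first $j$ inequalities gives

$$t_{j-1}^2\Delta(y^j)\le(t_0+\dots+t_{j-1})\Delta(w)+\frac L2\big(\|e\|_2^2-\|u^j-e\|_2^2\big).$$

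Since $t_{j-1}=(j+1)/2$ and $t_0+\dots+t_{j-1}=j(j+3)/4$, this is (10). $\square$

### 7.5. Proof for Proposition 5

Let $r\ge r_0>r_1>\dots>r_{K-1}\ge1$ be radii of spheres that contain no released row of either run, and put $r_K=0$. We show by induction that $y^j$, $u^j$ and $S^j$ agree in the two runs on $\mathcal N_l(r_j)$. For $j=0$ this holds by hypothesis.

Assume it for some $j<K$, and write $\rho=r_j$. Then $v^j$ and the penalties $\psi_m$ agree on $\mathcal N_l(\rho)$. By Proposition 3, both corrections $d^j$ vanish on the sphere of radius $\rho$.

Any vector that vanishes on this sphere has the form $d'+d''$, with $d'$ supported in $\mathcal N_l(\rho-1)$ and $d''$ supported outside $\mathcal N_l(\rho)$. These supports are at distance at least two, so $(d')^TQd''=0$. On such vectors, the objective of (4) is the sum of a function of $d''$ and

$$\varphi(d')=\nabla f(v^j)^Td'+\tfrac12(d')^TQd'+\sum_{m\in\mathcal N_l(\rho-1)}\psi_m(d_m').$$

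The function $\varphi$ depends on $v^j$ only through its entries in $\mathcal N_l(\rho)$. It is therefore the same in both runs.

In each run, the part $d'$ of $d^j$ is the least-norm minimizer of $\varphi$. Otherwise, replacing it would lower the objective of (4), or preserve the objective and lower the norm. Hence $v^j+d^j$ agrees in the two runs on $\mathcal N_l(\rho)$.

The updates (5)–(7) then agree on $\mathcal N_l(\rho-1)$, which contains $\mathcal N_l(r_{j+1})$. This completes the induction, and the case $j=K$ is the proposition. $\square$
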